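\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\B}{{\cal B}}
\newcommand{\wo}{\widehat\omega}
\newcommand{\wH}{\widehat H}
\newcommand{\X}{{\cal X}_{\wo}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Lrho}{\rho^{-1}L_\infty(\R)}
\renewcommand{\Re}{\operatorname{Re}}

\title{On predictors for unbounded signals with single point spectrum degeneracy: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's theorem on predicting exponentially weighted integrals of the future of an unbounded signal whose spectrum vanishes like $\exp(-c/(\omega-\wo)^2)$ at one frequency $\wo$. For $\wo=0$, the predictors are the original ones. For $\wo\neq0$, the original statement is false, and we repair it by inserting one constant factor in an exponent. The proof allows any polynomial growth of the signal and any value $r>1$ of the parameter of the predictors, and it gives an exponentially small error in the weighted uniform norm. We also determine exactly when the unmodified predictors converge.
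\end{abstract}

\section{Introduction}

The paper concerns prediction of continuous time signals that may grow like $|t|^\alpha$. The task is to approximate $\int_t^\infty e^{a(t-s)}x(s)ds$ by a convolution that uses only the past of $x$. Theorem 5.2 of Dokuchaev \cite{D24} asserts that explicit predictors achieve this if $\alpha<1/2$ and the spectrum of $x$ vanishes fast enough at one frequency $\wo$.

These predictors originate in \cite{D21}, where $\wo=0$ and the signals are square integrable. The proof there splits the frequency axis into a shrinking neighbourhood of the origin and its complement, and treats the two parts by different arguments. Unbounded signals require an estimate in a stronger norm. In \cite{D24}, this is Lemma 6.1, whose proof is described as technical and omitted. The corresponding estimate for discrete time is omitted as well \cite[Lemma 3(ii)]{D23}. We know of no complete earlier proof for unbounded signals. In fact, Lemma 6.1 of \cite{D24} is false as stated (Remark \ref{RemL} below).

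The present paper replaces that lemma by an identity. We express both the predictor and the weight that measures the degeneracy through the function
\[
k(\omega)=\frac1{\delta+i(\omega-\wo)},\qquad\text{which satisfies}\qquad \Re k=\delta|k|^2 .
\]
The growth of the predictor and the decay of the spectrum then appear as multiples of the same quantity $|k|^2$, and it remains to compare two coefficients. The resulting bound is exponentially small on the whole axis, so crude estimates of derivatives suffice. No splitting of the axis is needed. Causality follows from a power series, without Hardy spaces or weak* limits.

The original statement needs one correction. For $\wo\ne0$, the predictors printed in \cite{D24} diverge on a single admissible sinusoid. Theorem \ref{ThP} below therefore contains an extra factor $\lambda$, which equals $1$ when $\wo=0$. With this factor, it gives all conclusions of \cite[Theorem 5.2]{D24}, for every $\wo$, every $\alpha\ge0$, and every value $r>1$ of the parameter of the predictors. Proposition \ref{PropS} proves the printed statement in all cases where it is true and disproves it in the others.

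From \cite{D21,D24} we take the form of the predictors, the idea of factoring the degeneracy weight out of the error, and the reduction to a Sobolev norm. The facts in Section \ref{SecR} are classical. The weighted algebra goes back to Beurling \cite{B}, the argument for (\ref{sob}) to Carlson and Beurling \cite{C,B}, and the definition of the spectrum by duality can be found in \cite[Chapter VI]{K}. Our proofs do not rely on any result of \cite{D21,D23,D24}.

\subsection*{Some notations}

We fix $\alpha\ge0$ and an integer $d>\alpha+1/2$, and set $\rho(t):=(1+|t|)^{-\alpha}$. For $\alpha<1/2$, one can take $d=1$. The weight $\rho$ is even, and $\rho(t)\rho(s)\le\rho(t+s)$.

Signals are elements of the space $\Lrho$ of measurable $x:\R\to\C$ with finite norm $\|x\|:=\operatorname{ess\,sup}\rho|x|$. If $F(\omega)=\int_\R e^{-i\omega t}f(t)dt$, we call $f$ the kernel of $F$. The symbols $\ast$ and $\Ind$ stand for convolution and indicator. The letter $C$ denotes constants independent of $\gamma$, $\omega$, $t$, and the signal.

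\section{Spectral representation and transfer functions}\label{SecR}

Let $\B$ be the Banach space of functions $F$ whose kernels satisfy
\[
\|F\|_\B:=\int_\R\rho(t)^{-1}|f(t)|dt<+\infty .
\]
This norm dominates $\sup|F|$. Let $\B_+$ be the closed subspace where $f(t)=0$ for $t<0$. A transfer function is an element $\mu+F$ of $\C+\B$, with the norm $|\mu|+\|F\|_\B$. It acts on signals by
\[
(\mu+F)[x]:=\mu x+f\ast x .
\]
Every $F\in\B_+$ is causal, since $F[x](t)$ involves only $x|_{(-\infty,t]}$.

The spectrum of $x$ is the functional $X\in\B^*$ given by $\langle X,F\rangle:=\int_\R x(t)f(-t)dt$. For $G\in\C+\B$, we set $\langle GX,F\rangle:=\langle X,GF\rangle$. In \cite{D24}, both the pairing and the norm of $\B$ carry an additional factor $2\pi$, so the norm of the spectrum is the same as here.

\begin{proposition}\label{PropB}
\begin{itemize}
\item[(i)] The spaces $\B$ and $\B_+$ are Banach algebras under pointwise multiplication, and $(FG)[x]=F[G[x]]$ for $F,G\in\C+\B$. For $F\in\B$,
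\begin{equation}\label{conv}
\rho(t)\,|F[x](t)|\le\|F\|_\B\|x\|,\qquad t\in\R .
\end{equation}
\item[(ii)] The map $x\mapsto X$ is an isometric bijection of $\Lrho$ onto $\B^*$, and $\|GX\|_{\B^*}=\|G[x]\|$ for $G\in\C+\B$.
\item[(iii)] If $F\in\B$ and $F,F^{(d)}\in L_2(\R)$, then, with $C=C(\alpha,d)$,
\begin{equation}\label{sob}
\|F\|_\B\le C\bigl(\|F\|_{L_2(\R)}+\|F^{(d)}\|_{L_2(\R)}\bigr).
\end{equation}
\end{itemize}
\end{proposition}

By (i), the exponential series converges in $\C+\B$. Thus $e^F\in\C+\B$ whenever $F\in\C+\B$. Statement (ii) contains the spectral representation of \cite[Theorem 2.7]{D24} for our weights.

\section{Spectrum degeneracy at a point}

Fix $c>0$ and $\wo\in\R$. For $\delta,\nu>0$, put
\[
k_\delta(\omega):=\frac1{\delta+i(\omega-\wo)},\qquad
G_\nu(\omega):=\exp\frac{c}{(\omega-\wo)^2+\nu}.
\]
The kernels of $k_\delta$ and $\overline{k_\delta}$ are $e^{i\wo t-\delta|t|}\Ind_{t\ge0}$ and $e^{i\wo t-\delta|t|}\Ind_{t\le0}$. Hence $k_\delta\in\B_+$ and $|k_\delta|^2\in\B$. Moreover,
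\begin{equation}\label{k}
\Re k_\delta=\delta|k_\delta|^2,\qquad G_{\delta^2}=\exp\bigl(c|k_\delta|^2\bigr).
\end{equation}
In particular, $G_\nu\in\C+\B$. As in \cite{D24}, the class $\X$ consists of the signals for which
\[
\|x\|_{\X}:=\sup_{0<\nu<1}\|G_\nu X\|_{\B^*}=\sup_{0<\nu<1}\|G_\nu[x]\|<+\infty .
\]

\section{Linear predictors}

Fix $a>0$ and $r>0$. The transfer function to be approximated is $H(\omega):=(a-i\omega)^{-1}$. Its kernel is $e^{at}\Ind_{t\le0}$, so $H\in\B$. For $\gamma>0$, define
\begin{equation}\label{pred}
\wH_\gamma(\omega):=\frac1{a-i\omega}\left(1-\exp\left[-\gamma\lambda\,
\frac{i\omega-a}{i\omega-i\wo+\gamma^{-r}}\right]\right),
\qquad \lambda:=1+\frac{i\wo}{a+\gamma^{-r}} .
\end{equation}
Formula (5) of \cite{D24} has $1$ in place of $\lambda$. The two formulae agree when $\wo=0$.

\begin{theorem}\label{ThP}
Let $\alpha\ge0$, $a,c>0$, $\wo\in\R$, and $r>1$.
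\begin{itemize}
\item[(i)] For every $\gamma>0$, the function $\wH_\gamma$ belongs to $\B_+$, and is therefore a causal transfer function on $\Lrho$.
\item[(ii)] Let $h_\gamma$ be the kernel of $\wH_\gamma$, and let
\[
y(t):=\rho(t)\int_t^\infty e^{a(t-s)}x(s)ds,\qquad
\widehat y_\gamma(t):=\rho(t)\int_{-\infty}^t h_\gamma(t-s)x(s)ds .
\]
There exist $C$ and $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and $x\in\X$,
\begin{equation}\label{rate}
\sup_{t\in\R}|y(t)-\widehat y_\gamma(t)|\le C\gamma^{3rd}e^{-\gamma}\|x\|_{\X}.
\end{equation}
In particular,
\begin{equation}\label{lim}
\sup_{\|x\|_{\X}\le1}\ \sup_{t\in\R}|y(t)-\widehat y_\gamma(t)|\to0
\quad\text{as}\quad\gamma\to+\infty .
\end{equation}
\end{itemize}
\end{theorem}

The conclusions of \cite[Theorem 5.2]{D24} are (i) and (\ref{lim}). In that paper, $r$ is introduced as a positive number and is then selected in $(1,2)$, a range covered by Theorem \ref{ThP}. The next statement settles the printed formula for all $r>0$. It is not needed for the proof of the theorem.

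\begin{proposition}\label{PropS}
Let $r>0$, and replace $\lambda$ by $1$ in (\ref{pred}). Then Theorem \ref{ThP}(i) remains true. Statement (\ref{lim}) holds if and only if $\wo=0$ and either $r>1$, or $r=1$ and $a\le c$. If $\wo\ne0$, the error at $t=0$ tends to infinity for the signal $e^{i\wo t/2}\in\X$.
\end{proposition}

\begin{remark}\label{RemL}
Lemma 6.1 of \cite{D24} claims that $\|(\wH_\gamma-H)/G_\nu\|_\B\to0$ for $\lambda=1$ and $\nu=\gamma^{-r}$. At $\omega=\wo$, however, this quotient has modulus $|a-i\wo|^{-1}\exp((a\gamma-c)\gamma^r)$, which tends to infinity. Our proof uses $\nu=\gamma^{-2r}$, as suggested by (\ref{k}).
\end{remark}

\section{Proofs}

{\em Proof of Proposition \ref{PropB}.}
Products of transfer functions correspond to convolutions of kernels, and convolution preserves support in $[0,+\infty)$. Statement (i) thus follows from Fubini's theorem and the inequalities $\rho(t)\rho(s)\le\rho(t\pm s)$.

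The map $F\mapsto f(-\cdot)/\rho$ is an isometry of $\B$ onto $L_1(\R)$, and it turns $X$ into integration against $\rho x$. So the first part of (ii) is the duality $L_1(\R)^*=L_\infty(\R)$. Since $\langle GX,F\rangle=(FG)[x](0)=F[G[x]](0)$, the spectrum of $G[x]$ is $GX$. This gives the second part.

For (iii), the Cauchy--Schwarz inequality gives
\[
\|F\|_\B^2\le\int_\R\frac{(1+|t|)^{2\alpha}}{1+t^{2d}}dt\ \int_\R(1+t^{2d})|f(t)|^2dt .
\]
The first integral is finite because $d>\alpha+1/2$. By Plancherel's theorem, the second equals $(\|F\|_{L_2(\R)}^2+\|F^{(d)}\|_{L_2(\R)}^2)/(2\pi)$. $\Box$

\bigskip\noindent
{\em Proof of Theorem \ref{ThP}.}
Put $\delta:=\gamma^{-r}$, $k:=k_\delta$, and $b:=(a+\delta)|\lambda|^2$. Since $i\omega-a=1/k-(a+\delta)\overline\lambda$, we have
\[
\wH_\gamma=H\,(1-e^{-\gamma Q}),\qquad\text{where}\qquad
Q:=\lambda(i\omega-a)k=\lambda-bk .
\]
Here $Q\in\C+\B_+$ and $HQ=-\lambda k\in\B_+$. Hence
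\begin{equation}\label{series}
\wH_\gamma=\lambda k\sum_{n=1}^\infty\frac{(-\gamma)^n}{n!}Q^{n-1}\in\B_+ ,
\end{equation}
because the series converges in the Banach algebra $\C+\B_+$. This proves (i).

To prove (ii), write
\[
H-\wH_\gamma=He^{\psi}\,G_{\delta^2},\qquad
\psi:=-\gamma\lambda+\gamma bk-c|k|^2\in\C+\B .
\]
As $\gamma\to+\infty$, the number $b$ stays bounded and $\gamma\delta=\gamma^{1-r}\to0$. Choose $\gamma_0>1$ so that $b\gamma\delta\le c$ for $\gamma\ge\gamma_0$. For these $\gamma$, the identities $\Re\lambda=1$ and $\Re k=\delta|k|^2$ give
\begin{equation}\label{key}
\Re\psi=-\gamma-(c-b\gamma\delta)|k|^2\le-\gamma\qquad\text{on all of }\R .
\end{equation}

Differentiation costs only powers of $\gamma$. Indeed, $|k^{(j)}|\le j!\,\delta^{-j-1}$ and $1\le\gamma\le\delta^{-1}$, so $|\psi^{(j)}|\le C\delta^{-j-2}\le C\delta^{-3j}$ for $1\le j\le d$. The derivative $(e^\psi)^{(j)}$ is $e^\psi$ times a sum of products $\psi^{(j_1)}\cdots\psi^{(j_l)}$ with positive orders adding up to $j$. Therefore
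\[
|(e^\psi)^{(j)}|\le C\delta^{-3j}e^{-\gamma},\qquad 0\le j\le d .
\]
The function $H$ and all its derivatives belong to $L_2(\R)$. By Leibniz's rule and (\ref{sob}), it follows that $\|He^\psi\|_\B\le C\gamma^{3rd}e^{-\gamma}$. Finally, $\delta^2\in(0,1)$, and (\ref{conv}) gives
\[
|y(t)-\widehat y_\gamma(t)|=\rho(t)\,\bigl|(He^\psi)[G_{\delta^2}[x]](t)\bigr|
\le\|He^\psi\|_\B\,\|x\|_{\X}.
\]
This proves (\ref{rate}). $\Box$

\bigskip\noindent
{\em Proof of Proposition \ref{PropS}.}
Again let $\delta=\gamma^{-r}$ and $k=k_\delta$. Formula (\ref{series}) holds with $\lambda=1$ and $Q=1-(a+\delta-i\wo)k$, so $\wH_\gamma\in\B_+$.

We first prove sufficiency. The case $\wo=0$, $r>1$ is contained in Theorem \ref{ThP}. Let $\wo=0$, $r=1$, and $a\le c$. We factor out $G_{\delta^2/2}$ in place of $G_{\delta^2}$, so that $\psi=-\gamma Q-c|k_{\delta/\sqrt2}|^2$. With $m:=|k|^2$, we have $|k_{\delta/\sqrt2}|^2=m/(1-\delta^2m/2)\ge m+\delta^2m^2/2$. Hence
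\[
\Re\psi\le-\gamma+(a-c)m+\delta m-\frac c2(\delta m)^2\le-\gamma+\frac1{2c}.
\]
This replaces (\ref{key}). The rest of the preceding proof applies with different constants.

To prove necessity, take $\xi\ne\wo$, and put $u:=\xi-\wo$ and $x_\xi(t):=\exp(i\xi t-c/u^2)$. For every transfer function $F$, we have $F[x_\xi]=F(\xi)x_\xi$. Therefore $\|x_\xi\|_{\X}=1$, and the error for this signal is
\[
|y(0)-\widehat y_\gamma(0)|=\frac{e^{E}}{|a-i\xi|},\qquad
E:=\gamma\,\frac{a\delta-\xi u}{u^2+\delta^2}-\frac c{u^2}.
\]
If $\wo\ne0$, take $\xi=\wo/2$. Then $u=-\xi$ and $E/\gamma\to1$, so the error tends to infinity. If $\wo=0$, take $\xi=L\delta$ with a fixed $L>0$. Then
\[
\frac{\delta E}{\gamma}=\frac{a-L^2\delta}{1+L^2}-\frac{c\gamma^{r-1}}{L^2}.
\]
This has a positive limit if $r<1$. It also has a positive limit if $r=1$, $a>c$, and $L$ is large enough. In both cases $E\to+\infty$ and $\xi\to0$, so (\ref{lim}) fails. $\Box$

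\section{Concluding remarks and further research}

\begin{enumerate}
\item For the predictors (\ref{pred}), the bound (\ref{rate}) is sharp up to a power of $\gamma$. Indeed, $\Re Q=1-b\delta|k|^2\le1$, so the error at $t=0$ for a fixed signal $x_\xi$ is at least a positive constant times $e^{-\gamma}$. We have not tried to find the best power.
\item The estimate does not cover noise outside $\X$. At the frequency $\wo$, we have $|e^{-\gamma Q}|\ge\exp(a\gamma^{1+r})$, so noise at this frequency is strongly amplified.
\item The second identity in (\ref{k}) uses the square $(\omega-\wo)^2$ in the weight. Weaker degeneracies, such as those treated in \cite{D21} for square integrable signals, would need another comparison in place of (\ref{key}).
\end{enumerate}

\end{document}
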